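# Active Learning of Multi-Output Gaussian Processes with a Large Budget: The Optimal Approximation Factor Is 8/9

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the active learning problem of Zhang, Hoang, Low, and Kankanhalli (2016). A budget of $N$ observations is divided between a target phenomenon and auxiliary ones so as to minimize the posterior entropy of the unobserved target measurements. Classical design criteria can be optimized almost exactly once $N$ is much larger than the effective dimension $d$ of the model. We ask whether the same holds here. It does if only target measurements, or only auxiliary ones, may be selected. When both may be selected, we prove that the best polynomial-time approximation factor as $d/N\to0$ is exactly $8/9$, unless $\mathrm P=\mathrm{NP}$. We first show that the natural continuous extension of the criterion, which is not concave, is within a factor $9/8$ of an explicit concave function. We then derive a deterministic algorithm with factor $\frac89\cdot\frac{N-d}{N+\sqrt N/2}$ for every $N>d$. It needs no form of submodularity and no bound on the signal-to-noise ratios. The matching hardness holds for the convolved model with two types and one latent function, and for its sparse approximations.

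## 1 Introduction

In environmental sensing, the phenomenon of interest is often accompanied by others that are easier to measure. A survey of cadmium in soil, for example, can also draw on nickel and zinc readings. A planner must then decide both where to sample and which type of measurement to take.

Zhang et al. (2016) formulated this as active learning of a *multi-output Gaussian process* (MOGP). They used the inducing measurements of a sparse MOGP model to derive a criterion $F$, and optimized it by a greedy algorithm called m-Greedy. Under a condition that makes $F$ $\epsilon$-submodular, m-Greedy achieves $(1-1/e)(F(X^*)-N\epsilon)$, where $X^*$ is an optimal selection. The additive loss in this bound grows with the budget $N$.

Yet a large budget ought to help. A sparse model has few degrees of freedom. For the classical criteria of optimal design, a budget well above the number of degrees of freedom allows a factor arbitrarily close to $1$: one solves a convex program and rounds its solution (Allen-Zhu et al. 2021; Dereziński, Liang, and Mahoney 2020; Lau and Zhou 2021). This suggests the following question.

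> *Does active learning of a MOGP become easy when the budget greatly exceeds the number of inducing measurements?*

To our knowledge, this question has not been studied. It differs from the classical one because a target measurement has two effects. It informs the model, and it also leaves the set of measurements to be predicted. The second effect destroys the concavity on which the classical approach rests.

We determine exactly what this costs. After describing the models (Section 2), we construct a concave relaxation that overestimates the value of any fractional selection by a factor of at most $9/8$ (Section 3). Rounding it gives a factor that tends to $8/9$ as $d/N\to0$ (Section 4). Any larger constant is NP-hard to achieve, even when $d$ is an arbitrarily small power of $N$, and m-Greedy can fall to $3/4$ in this regime (Section 5).

## 2 Modeling Coexisting Phenomena with Few Degrees of Freedom

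**Linear Form of MOGP Models.** Let $V$ be a finite set of candidate tuples $v=\langle x,i\rangle$, each consisting of a location $x$ and a type $i\in\{1,\dots,M\}$. Let $V_t$ contain the tuples of the target type $t$, and let $V_{\text-t}\triangleq V\setminus V_t$ contain the auxiliary tuples. For $X\subseteq V$, write $X_t\triangleq X\cap V_t$.

After subtracting their means, jointly Gaussian measurements with independent noise can be written as

$$Y_v=\sigma_v\,(a_v^\top\theta+\varepsilon_v),\qquad v\in V. \tag{1}$$

Here $\theta$ is a standard Gaussian vector, the $\varepsilon_v$ are independent standard Gaussians, and $\sigma_v^2>0$ is the noise variance. The vectors $a_v$ come from factoring the covariance matrix of the signal.

For nonnegative weights $w=(w_v)_{v\in V}$, define

$$T(w)\triangleq\sum_{v\in V_t}w_va_va_v^\top,\qquad A(w)\triangleq\sum_{v\in V_{\text-t}}w_va_va_v^\top,\qquad W(w)\triangleq T(w)+A(w),$$

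and let $B\triangleq T(\mathbf 1)$. The *effective dimension* of the model is

$$d\triangleq\operatorname{tr}\big[W(\mathbf 1)(I+W(\mathbf 1))^{-1}\big].$$

**Convolved MOGP and Its Sparse Approximations.** In the *convolved MOGP* (CMOGP) model of Álvarez and Lawrence (2011), each type is a Gaussian blur of a latent GP $L$, observed with noise. The noise-free covariance between $\langle x,i\rangle$ and $\langle x',j\rangle$ is

$$\sigma_{s_i}\sigma_{s_j}\,\mathcal N(x-x'\mid 0,\;P_0^{-1}+P_i^{-1}+P_j^{-1}). \tag{2}$$

Given inducing locations $U$, this covariance splits into a part explained by $L_U$ and a residual. The *deterministic training conditional* (DTC) approximation drops the residual. The *fully independent* one (FITC) keeps its diagonal, which we count as noise. The *partially independent* one (PITC) keeps one diagonal block per type. We regard each of them as a joint law for $Y_V$, so all four models have the form (1).

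The following standard estimates, proved in Appendix A, show that $d$ is small in these models.

**Proposition 1.** *For DTC and FITC, $d<|U|$. For the exact CMOGP model and for PITC, with fixed hyperparameters and locations in a fixed bounded subset of $\mathbb R^k$, $d=\mathcal O(\log^k|V|)$.*

## 3 Active Learning with Fractional Selections

The problem is to select $X\subseteq V$ with $|X|=N$ that minimizes $H(Y_{V_t\setminus X_t}\mid Y_X)$. Equivalently, $X$ should maximize

$$F(X)\triangleq H(Y_{V_t})-H(Y_{V_t\setminus X_t}\mid Y_X)=H(Y_{V_t})+H(Y_X)-H(Y_{X\cup V_t}). \tag{3}$$

Let $c_v\triangleq\frac12\log(2\pi e\sigma_v^2)$ for $v\in V_t$ and $c_v\triangleq0$ otherwise, and write $c(X)\triangleq\sum_{v\in X}c_v$. The Gaussian entropy formula gives

$$F(X)=c(X)+G(X),\qquad G(X)\triangleq g(\mathbf 1_X),$$

where, for $w\in[0,1]^V$,

$$g(w)\triangleq\frac12\log\frac{\det(I+W(w))\,\det(I+B)}{\det(I+B+A(w))}. \tag{4}$$

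Suppose that the measurements are conditionally independent given $L_U$, as the derivations of Zhang et al. (2016) assume. Then $F$ is their criterion. Its exploitation term is $c(X)=H(Y_{X_t}\mid L_U)$, and its exploration term is $G(X)=I(L_U;Y_{V_t})-I(L_U;Y_{V_t\setminus X_t}\mid Y_X)$. Only the first term depends on the unit of measurement.

The function $g$ is not concave, even when $\theta$ is a scalar.

**Example 1.** Take $N$ target tuples with $a_v^2=1/N^2$ and $N$ auxiliary tuples with $a_v^2=2/N$, and let $c=0$. Give weight $s$ to each auxiliary tuple and $1-s$ to each target tuple. As $N\to\infty$, $2Ng$ tends to $1-s/(1+2s)$, which is strictly convex in $s$.

**Exploiting the Structure of the Criterion.** We divide the information $\frac12\log\det(I+B)$ among the target tuples. For $j\in V_t$ and any $w\ge0$, let

$$h_j(w)\triangleq\frac12\int_0^1a_j^\top\big(I+sB+(1-s)T(w)+A(w)\big)^{-1}a_j\,\mathrm ds .$$

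Each $h_j$ is convex. We will show that

$$g(w)=\sum_{j\in V_t}\big[h_j(0)-(1-w_j)\,h_j(w)\big]. \tag{5}$$

Thus concavity fails only through the products $(1-w_j)h_j(w)$. We replace each product by a perspective function:

$$\bar g(w)\triangleq\sum_{j\in V_t}\Big[h_j(0)-(1-w_j)\,h_j\Big(\frac{w}{1-w_j}\Big)\Big]. \tag{6}$$

The subtracted term is taken to be $0$ when $w_j=1$. To interpret (6), read $w$ as a vector of selection probabilities. The relaxation is optimistic: it lets all observations be concentrated on the event that $j$ remains unobserved.

**Theorem 1 (Concave Relaxation).** *The function $\bar g$ is continuous and concave on $[0,1]^V$, and*

$$g(w)\le\bar g(w)\le\tfrac98\,g(w)\qquad\text{for all }w\in[0,1]^V .$$

Appendix B proves (5) and Theorem 1. After diagonalization, the upper bound becomes the elementary inequality $(u+y)(u+\lambda)(y+\lambda)\ge8uy\lambda$.

## 4 Approximation Algorithm

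Let $f(w)\triangleq c^\top w+g(w)$. The algorithm has three steps.

1. Maximize the concave function $c^\top w+\frac89\bar g(w)$ over all $w\in[0,1]^V$ with $\sum_vw_v=N$.
2. Round the coordinates of $w$ one at a time, by derandomizing the regularized determinantal point process of Dereziński, Liang, and Mahoney (2020).
3. While more than $N$ tuples are selected, remove the one whose removal decreases $F$ least. If fewer than $N$ are selected, add arbitrary tuples.

The next lemma bounds the loss in the last two steps. For an integer $n>d$, define

$$\eta_n\triangleq\frac{n-d}{n+\sqrt n/2}.$$

**Lemma 1.** *Let $c\ge0$, $S\subseteq V$, and $w\in[0,1]^V$. Suppose that $n\triangleq\sum_{v\in S}w_v$ is an integer larger than $d$. One can compute in polynomial time a vector $w'$ that agrees with $w$ outside $S$, has $n$ ones and otherwise zeros on $S$, and satisfies $f(w')\ge\eta_nf(w)$.*

The proof (Appendix C) does not need $f$ to be concave. It uses the fact that both determinants in (4) that depend on $w$ are affine in each coordinate.

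**Performance Guarantee.** We assume that the covariances and noise variances can be computed to any required precision in polynomial time. Below, $\delta>0$ is a numerical tolerance, and running times are polynomial in the input size and $\log(1/\delta)$.

**Theorem 2.** *There are deterministic polynomial-time algorithms with the following guarantees.*

*(a) Suppose that $d<N\le|V|$ and that $\sigma_v^2\ge(2\pi e)^{-1}$ for all $v\in V_t$. The selected set $X$ has size $N$, and for every $X'$ of size $N$,*

$$F(X)\;\ge\;\eta_N\big(c(X')+\tfrac89G(X')\big)-\delta\;\ge\;\tfrac89\,\eta_N\,F(X')-\delta .$$

*(b) Suppose instead that exactly $N_t>d$ target tuples and $N_{\text-t}>d$ auxiliary tuples are to be selected. For arbitrary noise variances, the selected set $X$ is feasible, and for every feasible $X'$,*

$$G(X)\ge\tfrac89\,\eta_{N_t}\eta_{N_{\text-t}}\,G(X')-\delta .$$

*(c) Suppose that all $N>d$ tuples must come from $V_t$, or that all must come from $V_{\text-t}$. Then $G(X)\ge\eta_NG(X')-\delta$ for every feasible $X'$.*

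Appendix D gives the proof. The noise condition in (a) says that $c\ge0$. Zhang et al. (2016) also impose it, to make $F$ nondecreasing. In (b) and (c), $c(X)$ is constant whenever the target noise variance is the same at all locations. Maximizing $G$ is then the original problem, stated independently of units.

The factor $\frac89\eta_N$ already exceeds $1-1/e$ when $N\ge\max(4d,100)$. For DTC or FITC with $|U|=100$ and $N=500$, it exceeds $0.69$, whatever the locations and signal-to-noise ratios.

## 5 Hardness and Discussion

**Optimality of the Constant.** Theorem 2(c) shows that the factor $8/9$ is not needed when only one kind of measurement is available. The next result shows that it is unavoidable when both are.

**Theorem 3.** *Fix $\nu>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always selects $N$ tuples $X$ with $F(X)\ge(\frac89+\nu)F(X^*)-1$. This holds under all of the following restrictions at once:*

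- *the model is the CMOGP (2) with two types and one latent function, or any prescribed one of its DTC, FITC, and PITC approximations;*
- *the noise variances are at least $(2\pi e)^{-1}$;*
- *$d\le N^\nu$ and $|U|\le N^\nu$.*

*The same holds with $G$ in place of $F$, and with separate budgets $N_t=3N/4$ and $N_{\text-t}=N/4$.*

The proof (Appendix E) is a reduction from Label Cover. The target consists of many weak, independent components. Suppose that a fraction $u$ of a component's target tuples is unobserved, and that auxiliary measurements give it precision $y$. Its normalized contribution to $G$ is then about $1-u/(1+y)$. The budget forces the averages of $u$ and $y$ to satisfy $\bar u=(1+\bar y)/3$.

If the auxiliary information is spread evenly, every division of the budget therefore has value $2/3$. A satisfying labeling allows the two types to be coordinated. Half of the components are observed directly, and the other half receive $y\approx1$, for a value of about $3/4$. The ratio of these two values is $8/9$.

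**Comparison with m-Greedy.** The greedy algorithm does not attain the optimal factor.

**Proposition 2.** *In Example 1, where $d<1$, the ratio of the value achieved by m-Greedy to $F(X^*)$ tends to $3/4$ as $N\to\infty$ through even integers.*

The calculation is in Appendix F. The greedy algorithm spends half its budget on auxiliary tuples, although the whole budget would have sufficed to observe every target tuple.

**Scope.** The dimension of the locations in Theorem 3 grows with the instance, and we claim no hardness for planar domains. The hard instances also have $c$ close to $0$. With a single budget, a large exploitation term makes the problem easier, as the first inequality of Theorem 2(a) shows. With separate budgets, the results for $G$ hold at every scale of the noise.

## 6 Related Work

Greedy guarantees for sensor placement rest on submodularity (Krause and Guestrin 2005; Krause, Singh, and Guestrin 2008) or on a relaxation of it. Zhang et al. (2016) use an additive relaxation. Multiplicative relaxations give factors such as $1-e^{-\gamma}$, where $\gamma$ is a submodularity ratio (Das and Kempe 2011; Bian et al. 2017). They have been applied to Gaussian mutual information (Jagalur-Mohan and Marzouk 2021) and to transductive active learning (Hübotter et al. 2024). The available lower bounds on $\gamma$ depend on the conditioning of the model. Theorem 2 depends only on $d$ and the budget.

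Convex relaxations give factors close to $1$ for classical criteria with a large budget (Nikolov, Singh, and Tantipongpipat 2019; Singh and Xie 2020; Allen-Zhu et al. 2021; Lau and Zhou 2021). The closest of these works is by Dereziński, Liang, and Mahoney (2020). They obtain a $(1+\nu)$-approximation for Bayesian A-, C-, D-, and V-optimality when $N=\Omega(d/\nu+\nu^{-2}\log(1/\nu))$. The distribution in Lemma 1 and the bound on its expected size are theirs. The removal step follows the averaging argument of Avron and Boutsidis (2013). Lemma 1 and Theorem 2(c) adapt these methods to (4). Our main contributions are Theorems 1 and 3.

In maximum-entropy remote sampling (Anstreicher et al. 2001), the targets cannot be observed, which is the auxiliary-only case of Theorem 2(c). Chen, Fan, and Wang (2026) study how the geometry of a design affects the prediction gain from auxiliary outputs.

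Perspective functions are a standard way to strengthen relaxations with indicator variables (Frangioni and Gentile 2006; Günlük and Linderoth 2010). Our reduction uses hypercube gadgets of the kind familiar from set cover (Lund and Yannakakis 1994; Feige 1998). It also pads questions with dummy coordinates, as Feige and Kilian (2000) do.

## 7 Conclusion

When the budget is large relative to the effective dimension, active learning of a MOGP has approximation threshold $8/9$. With target measurements alone or auxiliary measurements alone, the threshold is $1$. Two questions remain open: the best factor at a fixed ratio $d/N>0$, and the best factor for CMOGP models in the plane.

## References

- Allen-Zhu, Z.; Li, Y.; Singh, A.; and Wang, Y. 2021. Near-optimal discrete optimization for experimental design: A regret minimization approach. *Math. Program.*
- Álvarez, M. A., and Lawrence, N. D. 2011. Computationally efficient convolved multiple output Gaussian processes. *JMLR.*
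- Anstreicher, K. M.; Fampa, M.; Lee, J.; and Williams, J. 2001. Maximum-entropy remote sampling. *Discrete Appl. Math.*
- Arora, S.; Lund, C.; Motwani, R.; Sudan, M.; and Szegedy, M. 1998. Proof verification and the hardness of approximation problems. *J. ACM.*
- Avron, H., and Boutsidis, C. 2013. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*
- Bian, A. A.; Buhmann, J. M.; Krause, A.; and Tschiatschek, S. 2017. Guarantees for greedy maximization of non-submodular functions with applications. *ICML.*
- Chen, Z.; Fan, J.; and Wang, K. 2026. When is multivariate kriging worthwhile? Design geometry, parameter sharing and response coupling under heterotopic sampling. arXiv:2607.06832.
- Das, A., and Kempe, D. 2011. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML.*
- Dereziński, M.; Liang, F.; and Mahoney, M. W. 2020. Bayesian experimental design using regularized determinantal point processes. *AISTATS.* arXiv:1906.04133.
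- Feige, U. 1998. A threshold of ln n for approximating set cover. *J. ACM.*
- Feige, U., and Kilian, J. 2000. Two-prover protocols: Low error at affordable rates. *SIAM J. Comput.*
- Frangioni, A., and Gentile, C. 2006. Perspective cuts for a class of convex 0–1 mixed integer programs. *Math. Program.*
- Grötschel, M.; Lovász, L.; and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization.* Springer.
- Günlük, O., and Linderoth, J. 2010. Perspective reformulations of mixed integer nonlinear programs with indicator variables. *Math. Program.*
- Hübotter, J.; Sukhija, B.; Treven, L.; As, Y.; and Krause, A. 2024. Transductive active learning: Theory and applications. *NeurIPS.*
- Jagalur-Mohan, J., and Marzouk, Y. 2021. Batch greedy maximization of non-submodular functions: Guarantees and applications to experimental design. *JMLR.*
- Krause, A., and Guestrin, C. 2005. Near-optimal nonmyopic value of information in graphical models. *UAI.*
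- Krause, A.; Singh, A.; and Guestrin, C. 2008. Near-optimal sensor placements in Gaussian processes. *JMLR.*
- Lau, L. C., and Zhou, H. 2021. A local search framework for experimental design. *SODA.* arXiv:2010.15805.
- Lund, C., and Yannakakis, M. 1994. On the hardness of approximating minimization problems. *J. ACM.*
- Nikolov, A.; Singh, M.; and Tantipongpipat, U. 2019. Proportional volume sampling and approximation algorithms for A-optimal design. *SODA.*
- Raz, R. 1998. A parallel repetition theorem. *SIAM J. Comput.*
- Singh, M., and Xie, W. 2020. Approximation algorithms for D-optimal design. *Math. Oper. Res.*
- Zhang, Y.; Hoang, T. N.; Low, K. H.; and Kankanhalli, M. 2016. Near-optimal active learning of multi-output Gaussian processes. *AAAI.* arXiv:1511.06891.

## A Proof of Proposition 1

Let $\mathcal K\triangleq(a_v^\top a_{v'})_{v,v'\in V}$. Then $d=\sum_i\lambda_i/(1+\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\mathcal K$. For DTC and FITC, $\mathcal K$ has rank at most $|U|$, so $d<|U|$.

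For the other two models, $\mathcal K\preceq M\operatorname{blockdiag}(\mathcal K)$, with one block per type. These blocks are the same in both models. Each has entries $\rho\,\gamma(x)\gamma(x')\exp(x^\top\Lambda x')$, where $\rho$ and $\Lambda\succ0$ are fixed and $0<\gamma\le1$.

Every term in the Taylor series of the exponential is a positive semidefinite kernel. The terms of degree at most $j$ together have rank at most $\binom{j+k}{k}$. On a bounded domain, the remaining terms contribute $\mathcal O(2^{-j})$ to each diagonal entry.

Take $j=\lceil\log_2|V|\rceil$. Then $\mathcal K\preceq\mathcal K_1+\mathcal K_2$ for positive semidefinite matrices with $\operatorname{rank}\mathcal K_1=\mathcal O(\log^k|V|)$ and $\operatorname{tr}\mathcal K_2=\mathcal O(1)$. Weyl's inequalities give $d\le\operatorname{rank}\mathcal K_1+\operatorname{tr}\mathcal K_2$. $\square$

## B Proof of Theorem 1

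*Derivation of (5).* Let $J_s\triangleq I+sB+(1-s)T(w)+A(w)$. Then $J_0=I+W(w)$ and $J_1=I+B+A(w)$, and

$$\frac12\log\frac{\det J_1}{\det J_0}=\frac12\int_0^1\operatorname{tr}\big[J_s^{-1}(B-T(w))\big]\,\mathrm ds=\sum_{j\in V_t}(1-w_j)h_j(w).$$

The first equality differentiates $\log\det J_s$. The second uses $B-T(w)=\sum_{j\in V_t}(1-w_j)a_ja_j^\top$. At $w=0$, this identity reads $\frac12\log\det(I+B)=\sum_jh_j(0)$. Subtracting the two identities gives (5).

*Concavity.* The map $J\mapsto a^\top J^{-1}a$ is convex on positive definite matrices, so $h_j$ is convex on the nonnegative orthant. Its perspective $(w,u)\mapsto u\,h_j(w/u)$ is therefore jointly convex for $u>0$. Since $0\le h_j\le h_j(0)$, the perspective extends continuously by $0$ at $u=0$. Substituting $u=1-w_j$ preserves convexity. Hence $\bar g$ is continuous and concave.

*Comparison.* Fix $w$, $j$, and $s$. Let $y\triangleq w_j$, $u\triangleq1-y$, and $R\triangleq I+sB$. Take a spectral decomposition

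$$R^{-1/2}\big((1-s)T(w)+A(w)\big)R^{-1/2}=\sum_i\lambda_i\phi_i\phi_i^\top,\qquad\lambda_i\ge0,$$

where the $\phi_i$ form an orthonormal basis. Put $\omega_i\triangleq(\phi_i^\top R^{-1/2}a_j)^2$. For every $\tau\ge0$, the integrand in $h_j(\tau w)$ equals $\sum_i\omega_i/(1+\tau\lambda_i)$.

By (5) and (6), an eigenvalue $\lambda$ contributes the following amounts to $g$ and to $\bar g-g$, with the same nonnegative weight:

$$1-\frac u{1+\lambda}=\frac{y+\lambda}{1+\lambda},\qquad\qquad\frac u{1+\lambda}-\frac{u^2}{u+\lambda}=\frac{uy\lambda}{(1+\lambda)(u+\lambda)} .$$

If $u=0$, the second amount is $0$. Both amounts are nonnegative. Moreover,

$$8uy\lambda\le(u+y)(u+\lambda)(y+\lambda)=(u+\lambda)(y+\lambda).$$

The inequality applies the arithmetic–geometric mean inequality to each factor, and the equality uses $u+y=1$. So the second amount is at most one eighth of the first. Summing over $i$ and $j$ and integrating over $s$ gives $0\le\bar g-g\le g/8$. $\square$

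## C Proof of Lemma 1

Let $\ell_v\triangleq a_v^\top(I+W(w))^{-1}a_v$. Let $\ell'_v\triangleq a_v^\top(I+B+A(w))^{-1}a_v$ for $v\in V_{\text-t}$, and $\ell'_v\triangleq0$ for $v\in V_t$. We need one preliminary lemma.

**Lemma 2.** *Let $c\ge0$. For every $w\in[0,1]^V$,*

$$\partial_vf=c_v+\tfrac12(\ell_v-\ell'_v)\ge0,\qquad\sum_vw_v\ell_v\le d,\qquad\sum_vw_v\,\partial_vf\le f(w).$$

*In particular, $f$ is nonnegative and nondecreasing.*

*Proof.* The derivative is read off from (4). It is nonnegative because $W(w)\preceq B+A(w)$.

Let $\lambda_i$ and $\lambda'_i$ be the decreasingly ordered eigenvalues of $W(w)$ and of $A(w)^{1/2}(I+B)^{-1}A(w)^{1/2}$. Then $\sum_vw_v\ell_v=\sum_i\lambda_i/(1+\lambda_i)$. This is at most $d$ because $W(w)\preceq W(\mathbf 1)$.

The second matrix is at most $A(w)\preceq W(w)$, so $\lambda'_i\le\lambda_i$. Hence

$$2\sum_vw_v\,\partial_vg=\sum_i\Big(\frac{\lambda_i}{1+\lambda_i}-\frac{\lambda'_i}{1+\lambda'_i}\Big)\le\sum_i\log\frac{1+\lambda_i}{1+\lambda'_i}=2g(w).$$

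The inequality holds because $\log(1+\lambda)-\lambda/(1+\lambda)$ is nondecreasing for $\lambda\ge0$. Adding the linear term $c^\top w$ completes the proof. $\square$

*Main Proof.* We define a distribution over roundings, derandomize it, and then correct the size.

**The distribution.** Let $D(w)\triangleq\det(I+W(w))$. It is affine in each coordinate because each $a_va_v^\top$ has rank at most one.

Let $\xi$ agree with $w$ outside $S$ and have independent Bernoulli$(w_v)$ coordinates on $S$. Then $\mathbb E\,D(\xi)=D(w)$. Reweighting the law of $\xi$ by $D(\xi)/D(w)$ therefore gives a probability distribution $\mu_w$. For distinct $v,v'\in S$, the matrix determinant lemma gives

$$\begin{aligned}
p_v\triangleq\mu_w(\xi_v=1)&=w_v\big(1+(1-w_v)\ell_v\big),\\
\mu_w(\xi_v=\xi_{v'}=1)&=p_vp_{v'}-w_vw_{v'}(1-w_v)(1-w_{v'})\big(a_v^\top(I+W(w))^{-1}a_{v'}\big)^2 .
\end{aligned}\tag{7}$$

Let $m\triangleq\sum_{v\in S}\xi_v$. By (7) and Lemma 2, the input vector $w$ satisfies $n\le\mathbb E_{\mu_w}m\le n+d$ and $\operatorname{var}_{\mu_w}m\le n+d$.

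Fix $b\triangleq d+\sqrt n$, and define

$$q(m)\triangleq n-d+\frac{(m-n+b)^2}{4b},\qquad Z(w)\triangleq\mathbb E_{\mu_w}q(m).$$

Then $q(m)\ge\max(m,n)-d>0$, and (7) lets us compute $Z$ at any vector. At the input vector,

$$Z(w)\le n-d+\frac{(n+d+d^2)+2bd+b^2}{4b}\le n-d+\frac{b+d}2=n+\frac{\sqrt n}2 .$$

The first inequality uses the two moment bounds, and the second uses $n+d+d^2\le b^2$. Thus $f/Z\ge r$ initially, where $r$ denotes the input value of $f$ divided by $n+\sqrt n/2$.

**Rounding a coordinate.** Keep the polynomial $q$ fixed. Suppose that $0<w_v<1$ for some $v\in S$. Let $w^1$ and $w^0$ be obtained by setting this coordinate to $1$ and to $0$. Then

$$p_v=w_v\frac{D(w^1)}{D(w)},\qquad1-p_v=(1-w_v)\frac{D(w^0)}{D(w)} .$$

Conditioning $\mu_w$ on $\xi_v$ gives $\mu_{w^1}$ or $\mu_{w^0}$. Therefore

$$Z(w)=p_vZ(w^1)+(1-p_v)Z(w^0).$$

By (4), $D(w)e^{-2g(w)}$ is also affine in $w_v$. So

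$$e^{-2g(w)}=p_ve^{-2g(w^1)}+(1-p_v)e^{-2g(w^0)}.$$

Jensen's inequality, together with $p_v\ge w_v$ and $c_v\ge0$, now yields

$$f(w)\le p_vf(w^1)+(1-p_v)f(w^0).$$

Hence $f/Z$ is at least as large at one of $w^1,w^0$ as at $w$. Move to that vector and repeat. After at most $|S|$ moves, the current vector is integral on $S$. If it has $m$ ones there, then

$$f\ge r\,q(m)\ge r\,(\max(m,n)-d). \tag{8}$$

**Correcting the size.** If $m\le n$, change zeros in $S$ to ones until there are $n$ of them. This does not decrease $f$.

Suppose that $m>n$, and let $S'$ be the set of ones in $S$. For $v\in S'$ we have $\ell_v<1$, and removing $v$ decreases $f$ by

$$\Delta_v=c_v+\frac12\log\frac{1-\ell'_v}{1-\ell_v}\le\frac{\partial_vf}{1-\ell_v}.$$

The equality is the matrix determinant lemma. The inequality uses $\log(1+y)\le y$ and $c_v\ge0$. By Lemma 2,

$$\sum_{v\in S'}(1-\ell_v)\Delta_v\le f,\qquad\sum_{v\in S'}(1-\ell_v)\ge m-d .$$

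The cheapest removal therefore loses at most $f/(m-d)$. It preserves (8) with $m-1$ in place of $m$. Repeat until $m=n$.

In both cases, the final value is at least $r(n-d)$, as claimed. $\square$

## D Proof of Theorem 2

The integrand in $h_j$ has the form $a^\top((1-s)J_0+sJ_1)^{-1}a$ with $J_0,J_1\succeq I$. Diagonalizing $J_0$ and $J_1$ simultaneously gives the integral in closed form. So $\bar g$ can be evaluated to any required precision in polynomial time.

The integrand in $u\,h_j(w/u)$ is $u^2a_j^\top Q^{-1}a_j$, where $Q\triangleq u(I+sB)+(1-s)T(w)+A(w)$. Since $\|uQ^{-1}\|\le1$, its first derivatives are bounded by a polynomial in $|V|$ and $\max_v\|a_v\|$. The ellipsoid method (Grötschel, Lovász, and Schrijver 1988) thus solves each concave program below to accuracy $\delta/2$ in polynomial time. Carrying out the comparisons in Lemma 1 with polynomially many bits loses at most another $\delta/2$.

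(a) Let $w$ be the result of Step 1. For every $X'$ of size $N$,

$$f(w)\ge c^\top w+\tfrac89\bar g(w)\ge c(X')+\tfrac89\bar g(\mathbf 1_{X'})-\tfrac\delta2\ge c(X')+\tfrac89G(X')-\tfrac\delta2 .$$

The first and last inequalities are Theorem 1. The middle one is the near-optimality of $w$. Now apply Lemma 1 with $S=V$.

(b) Maximize $\bar g$ subject to the two budget equations. As in (a), $g(w)\ge\frac89G(X')-\delta/2$. Apply Lemma 1 with $c=0$, first to $S=V_t$ and then to $S=V_{\text-t}$.

(c) If $w$ vanishes on $V_t$, then $g(w)=\bar g(w)$. If $w$ vanishes on $V_{\text-t}$, then $g(w)=\frac12\log\det(I+T(w))$. In either case, $g$ itself is concave on the feasible polytope. Maximize it, and apply Lemma 1 with $c=0$ and $S$ the set of permitted tuples. $\square$

## E Proof of Theorem 3

A *Label Cover* instance consists of a biregular bipartite graph on $\mathcal P\cup\mathcal Q$, label sets $\mathcal A$ and $\mathcal B$, and a map $\pi_{pq}:\mathcal A\to\mathcal B$ for each edge $p\sim q$. A labeling $\lambda$ gives each $p\in\mathcal P$ a label in $\mathcal A$ and each $q\in\mathcal Q$ a label in $\mathcal B$. It satisfies the edge $p\sim q$ if $\pi_{pq}(\lambda(p))=\lambda(q)$.

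We use the following theorem (Arora et al. 1998; Raz 1998; see Feige 1998 for the regular form). *For every $\zeta>0$, it is NP-hard to distinguish satisfiable instances from instances in which every labeling satisfies at most a fraction $\zeta$ of the edges. This holds with degrees and label sets of size bounded in terms of $\zeta$.*

All averages below are uniform. We first add a mixing property to the graph.

**Lemma 3.** *For every fixed $\zeta>0$ and positive integer $R$, this gap problem is NP-hard for biregular instances with label sets of constant size, $|\mathcal P|\le|\mathcal Q|^{\mathcal O(1)}$, and*

$$\operatorname{var}_q\big(\mathbb E_{p\sim q}\varphi(p)\big)\le\frac1R\operatorname{var}_p\varphi(p)\qquad\text{for all }\varphi:\mathcal P\to\mathbb R. \tag{9}$$

*Proof.* Start with an instance on $\mathcal P_0\cup\mathcal Q_0$. Let $\mathcal P\triangleq\mathcal P_0^R$ and $\mathcal Q\triangleq\{1,\dots,R\}\times\mathcal Q_0$. Join $(p_1,\dots,p_R)$ to $(i,q)$ when $p_i\sim q$. A left label is now an $R$-tuple of old labels, and this edge applies $\pi_{p_iq}$ to its $i$-th entry.

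The new graph is biregular, and satisfiability is preserved. Fixing $i$ and all coordinates other than $p_i$ leaves a copy of the old instance. These copies partition the edges, so the bound $\zeta$ is preserved too.

For (9), assume that $\mathbb E\varphi=0$, and put $\varphi_i\triangleq\mathbb E[\varphi\mid p_i]$. These are projections of $\varphi$ onto mutually orthogonal subspaces, so $\sum_i\mathbb E\varphi_i^2\le\mathbb E\varphi^2$. The average of $\varphi$ over the neighbors of $(i,q)$ equals the average of $\varphi_i$ over the old neighbors of $q$. By Jensen's inequality and biregularity, its mean square is at most $\frac1R\sum_i\mathbb E\varphi_i^2$. $\square$

*Main Proof.* We construct a model of the form (1), bound its optimum in the two cases, and then realize it as a CMOGP. We may assume that $\nu<1$. Fix a large integer $C$, and take an instance from Lemma 3 with $R=C^6$ and $\zeta=C^{-6}$. Let $\Delta$ be the degree of the vertices in $\mathcal Q$.

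**Construction.** A *site* is a pair $s=(q,z)$ with $q\in\mathcal Q$ and $z\in\{0,1\}^{\mathcal B}$. Let $n$ be the number of sites. For $p\in\mathcal P$ and $\alpha\in\mathcal A$, let

$$S_{p\alpha}\triangleq\{(q,z):q\sim p,\ z_{\pi_{pq}(\alpha)}=1\}.$$

Each of these sets has size $m\triangleq n\Delta/(2|\mathcal P|)$.

For every site $s=(q,z)$, introduce a variable $\theta_s\sim\mathcal N(0,1)$, and a bias $b_{ps}\sim\mathcal N(0,\Delta/C)$ for each $p\sim q$. These $k\triangleq n(1+\Delta)$ variables are independent. After standardization they form the vector $\theta$ in (1). The biases limit how much any one vertex $p$ can reveal about a site.

Let $K$ be the least multiple of $2|\mathcal P|\,2^{\lceil\log_2m\rceil}$ that is at least $(k+2)^{\lceil1/\nu\rceil}$. Put $r\triangleq Kn/(2|\mathcal P|)$, so that $r/(Km)=1/\Delta$. By stacking copies of $m$ columns of a Sylvester–Hadamard matrix, form $O\in\{\pm1\}^{r\times m}$ with $O^\top O=rI$.

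The candidate tuples and their signals $a_v^\top\theta$ are as follows.

- Each site $s$ has $3K$ target tuples, each with signal $\theta_s/\sqrt{3KC}$.
- Each pair $(p,\alpha)$ has a *block* of $r$ auxiliary tuples. With the columns of $O$ indexed by $S_{p\alpha}$, the $i$-th tuple of the block has signal
$$\frac1{\sqrt{Km}}\sum_{s\in S_{p\alpha}}O_{is}\,(\theta_s+b_{ps}).$$

Set $N\triangleq2Kn$ and $\sigma_v^2\triangleq(2\pi e)^{-1}$, so that $F=G$. Note that $\|a_v\|\le1$, $k+2\le N^\nu$, and $k\le|V|\le n^{\mathcal O(1)}$.

For a selection $X$, let $u_s$ be the fraction of target tuples at site $s$ that are not selected. Let $\Pi\preceq I$ be the posterior covariance of $(\theta_s)_s$ given $Y_X$. By (4),

$$2G(X)=n\log(1+C^{-1})-\log\det\big(I+C^{-1}\operatorname{diag}(u)^{1/2}\,\Pi\operatorname{diag}(u)^{1/2}\big).$$

Define $\operatorname{val}(X)\triangleq2C\,G(X)/n$. Since $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$,

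$$\big|\operatorname{val}(X)-(1-\mathbb E_s\,u_s\Pi_{ss})\big|\le\frac1{2C}. \tag{10}$$

**Satisfiable case.** Let $\lambda$ satisfy every edge. Select the whole block $(p,\lambda(p))$ for every $p$, which takes $Kn/2$ tuples. Also select every target tuple at the sites $(q,z)$ with $z_{\lambda(q)}=0$, which takes $3Kn/2$ tuples.

Each remaining site $s=(q,z)$ belongs to $S_{p\lambda(p)}$ for all $\Delta$ neighbors $p$ of $q$. Because the columns of $O$ are orthogonal, the block of $p$ yields an observation of $\theta_s+b_{ps}$ with noise variance $Km/r=\Delta$. Averaging over $p$ gives an observation of $\theta_s$ with independent noise of variance $1+1/C$. So $\Pi_{ss}\le(C+1)/(2C+1)\le\frac12+\frac1{4C}$.

These sites make up half of all sites, and $u_s=0$ at the others. By (10),

$$\operatorname{val}(X)\ge\tfrac34-\tfrac1C. \tag{11}$$

**Unsatisfiable case.** Suppose that no labeling satisfies more than a fraction $\zeta$ of the edges, and let $X$ be any set of $N$ tuples. Let $y_{p\alpha}$ be the selected fraction of block $(p,\alpha)$. Put

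$$y_p\triangleq\sum_\alpha y_{p\alpha},\qquad\bar y\triangleq\tfrac12\mathbb E_py_p,\qquad\bar u\triangleq\mathbb E_su_s.$$

The budget equation is $3Kn(1-\bar u)+Kn\bar y=2Kn$. Hence

$$\bar u=\frac{1+\bar y}3,\qquad\mathbb E_py_p\le4. \tag{12}$$

Fix a site $s=(q,z)$. Reveal all latent variables except $\theta_s$ and the biases $b_{ps}$ with $p\sim q$. This can only decrease the posterior variance of $\theta_s$.

The selected tuples of a neighbor $p$ then amount to one observation of $\theta_s+b_{ps}$ with precision $y_{ps}/\Delta$, where $y_{ps}\triangleq\sum_\alpha y_{p\alpha}z_{\pi_{pq}(\alpha)}$. This does not depend on which rows of $O$ were selected, because all its entries are $\pm1$. As an observation of $\theta_s$, it has precision at most $\min(y_{ps},C)/\Delta$. The target tuples contribute precision at most $1/C$. Therefore

$$\Pi_{ss}\ge\frac1{1+C^{-1}+J_s},\qquad J_s\triangleq\mathbb E_{p\sim q}\min(y_{ps},C). \tag{13}$$

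We next show that $J_s$ is rarely much larger than $\bar y$. Call $p$ *heavy* if $y_p>C^2$. By (12), at most a fraction $4/C^2$ of the vertices in $\mathcal P$ are heavy. Let $y'$ be $y$ with all entries of heavy vertices set to $0$, and define

$$m_q(\beta)\triangleq\mathbb E_{p\sim q}\sum_{\alpha:\,\pi_{pq}(\alpha)=\beta}y'_{p\alpha},\qquad J'_s\triangleq\sum_{\beta\in\mathcal B}m_q(\beta)\,z_\beta .$$

Then

$$J_s\le J'_s+C\Pr_{p\sim q}[p\text{ is heavy}],\qquad\mathbb E_sJ'_s\le\bar y. \tag{14}$$

Both $\sum_\alpha y'_{p\alpha}$ and $\sum_\beta m_q(\beta)$ are at most $C^2$. So we can label all vertices independently, giving $p$ the label $\alpha$ with probability at least $y'_{p\alpha}/C^2$ and giving $q$ the label $\beta$ with probability at least $m_q(\beta)/C^2$. The expected fraction of satisfied edges is at least $C^{-4}\,\mathbb E_q\sum_\beta m_q(\beta)^2$, and it is at most $\zeta$. It follows that

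$$\operatorname{var}_sJ'_s=\tfrac14\operatorname{var}_q\big(\mathbb E_{p\sim q}y'_p\big)+\tfrac14\,\mathbb E_q\sum_\beta m_q(\beta)^2\le\frac{C^4}{4R}+\frac{C^4\zeta}4\le\frac1{C^2}.$$

The equality conditions on $q$ and uses the independence of the bits $z_\beta$. The first inequality uses (9) and the random labeling.

Write $y_+\triangleq\max(y,0)$. The variance bound and (14) give

$$\mathbb E_s(J_s-\bar y)_+\le\mathbb E_s|J'_s-\mathbb EJ'|+\frac4C\le\frac5C .$$

The function $y\mapsto1/(1+y)$ is decreasing and $1$-Lipschitz for $y\ge0$. By (13) and $0\le u_s\le1$,

$$\mathbb E_s\,u_s\Pi_{ss}\ge\frac{\bar u}{1+\bar y}-\frac1C-\mathbb E_s(J_s-\bar y)_+\ge\frac13-\frac6C,$$

where the last step uses (12). By (10),

$$\operatorname{val}(X)\le\tfrac23+\tfrac7C. \tag{15}$$

**Realization as a CMOGP.** Let $\tau\triangleq|V|^{-3}$. Choose distinct rational vectors $\tilde a_v\in\mathbb R^k$ with $\|\tilde a_v-a_v\|\le\tau$, and place tuple $v$ at $x_v\triangleq\tau\tilde a_v$. All auxiliary tuples receive the same type. Take

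$$P_0=I,\qquad P_1^{-1}=P_2^{-1}=\tau^4I,\qquad U=\{0,\tau\mathbf e_1,\dots,\tau\mathbf e_k\},$$

where the $\mathbf e_i$ are the coordinate vectors.

Give both types the same rational noise variance $\sigma^2$, with $0\le\frac12\log(2\pi e\sigma^2)\le\tau$. Give them a common rational signal amplitude such that (2), divided by $\sigma^2$, equals

$$\rho\exp\Big(-\frac{\|x-x'\|^2}{2+4\tau^4}\Big)\qquad\text{with }\rho=(1+\mathcal O(\tau))\,\tau^{-2}.$$

Put $\gamma_v\triangleq\exp(-\|x_v\|^2/(2+4\tau^4))=1-\mathcal O(\tau^2)$. At a pair of tuples, this kernel is

$$\rho\gamma_v\gamma_{v'}\exp\Big(\frac{x_v^\top x_{v'}}{1+2\tau^4}\Big)=\rho\gamma_v\gamma_{v'}+a_v^\top a_{v'}+\mathcal O(\tau).$$

To treat the sparse approximations, normalize $L$ to unit variance, and let $\|\cdot\|_2$ denote the root mean square of a random variable. The first and second derivatives of $L$ in a unit direction have variances $1$ and $3$. Hence

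$$\|L(x)-L(x')\|_2\le\|x-x'\|,\qquad\|L(x)-L(0)-x^\top\nabla L(0)\|_2\le\|x\|^2 .$$

By the first bound, blurring changes $L(x_v)$ by at most $\tau^2\sqrt k$. By the second, applied at $x_v$ and at each $\tau\mathbf e_i$,

$$\Big\|L(x_v)-L(0)-\sum_i\tilde a_{vi}\big(L(\tau\mathbf e_i)-L(0)\big)\Big\|_2=\mathcal O(\tau^2\sqrt k).$$

The signal divided by $\sigma$ is the blurred value of $L$ multiplied by $\sqrt\rho\,(1+2\tau^4)^{k/4}=\mathcal O(1/\tau)$. Its variance given $L_U$ is therefore $\mathcal O(\tau^2k)=\mathcal O(\tau)$. So every entry of the residual covariance is $\mathcal O(\tau)$. The three sparse approximations only delete such entries.

In all four models, we thus have

$$\sigma^{-2}\operatorname{cov}(Y_V)=I+(a_v^\top a_{v'})_{v,v'}+\rho\gamma\gamma^\top+E,\qquad\|E\|=\mathcal O(|V|^{-2}).$$

The sum of the first two terms is at least $I$. Adding $E$ changes the log-determinant of any principal submatrix by $\mathcal O(|V|\,\|E\|)$. Adding the rank-one term changes it by at most $\log(1+2\rho|V|)=\mathcal O(\log|V|)$. Also, $c(X)=\mathcal O(|V|\tau)$ in the new model.

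By (3), the new values of $F(X)$ and $G(X)$ both differ from the old $G(X)$ by $\mathcal O(\log n)$, uniformly in $X$. So (11) and (15) continue to hold for both criteria, up to $o(1)$ as $n\to\infty$.

For the exact model and PITC, Weyl's inequalities give $d\le k+1+|V|\,\|E\|\le k+2$. For DTC and FITC, $d<|U|=k+1$. In every case, $d$ and $|U|$ are at most $N^\nu$.

Finally, choose $C$ so large that

$$\Big(\frac89+\nu\Big)\Big(\frac34-\frac1C\Big)>\frac23+\frac7C .$$

The construction takes polynomial time, and an additive loss of $1$ changes the normalized value by only $2C/n$. An algorithm with the guarantee stated in Theorem 3 would therefore distinguish the two cases of Lemma 3 for all large $n$.

The selection in the satisfiable case has $3N/4$ target tuples and $N/4$ auxiliary tuples, while (15) covers every selection of size $N$. The conclusion therefore also holds for separate budgets. $\square$

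## F Proof of Proposition 2

In each iteration, m-Greedy adds a tuple that increases $F$ most. Suppose that it has selected $i$ auxiliary tuples and $j$ target tuples, and let $D\triangleq1+2i/N+j/N^2$. By (4), the gains from one more target tuple and from one more auxiliary tuple are, respectively,

$$\frac12\log\Big(1+\frac1{N^2D}\Big),\qquad\frac12\log\Big(1+\frac1{N^2D}\cdot\frac{2(N-j)}{N+2i+3}\Big).$$

The auxiliary gain is larger exactly when $i+j<(N-3)/2$, and there are no ties for even $N$. So m-Greedy selects $N/2-1$ auxiliary tuples followed by $N/2+1$ target tuples. At the end, $D=2+o(1)$ and

$$2F(X)=\log\Big(1+\frac1N\Big)-\log\Big(1+\frac{N/2-1}{N^2D}\Big)=\frac{3+o(1)}{4N}.$$

By (4), $X^*=V_t$ is optimal, and $2F(X^*)=\log(1+1/N)=(1+o(1))/N$. $\square$
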